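# How the line search limits a modified Dai-Yuan algorithm in highly undersampled sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ahmed et al. proposed a modified Dai-Yuan projection method for $\ell_1$-regularized least squares and described it as convergent whatever line search is used. We determine how its speed depends on the backtracking test. Suppose a trial step of length $u$ is accepted when the cosine between the trial residual and the reversed direction is at least $\omega(u)$, where $\omega$ is nondecreasing and $\omega(0+)$ is small. For positive $\omega$, the number of iterations needed to reach residual $\varepsilon$ has order $\int_\varepsilon^1\log(2+1/\omega(u))\,du/u$, up to a constant rescaling of $\varepsilon$. We prove this for the published parameters, on every nondegenerate instance with $\|A\|\le1$ and $\|A_S^TA\|$ below a small constant, where $S$ is the support. The start may be any feasible point near the solution whose error has a fixed share both on and off the support. In this setting the published test gives the rate $\exp(-\Theta(\sqrt k))$, and $\omega\equiv0$ prevents convergence to the solution. Without the Dai-Yuan term, convergence is linear for every positive $\omega$. Two families of examples show the slowdown from the standard start $A^Th$.

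**Keywords:** compressed sensing; conjugate gradient method; hyperplane projection; line search; lower bound

**Mathematics Subject Classification:** 65K10, 90C25, 94A12

## 1. Introduction

Compressed sensing seeks a sparse solution of a system $A\xi=h$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$. The usual convex model is

$$\min_{\xi\in\mathbb R^n}\ \tfrac12\|A\xi-h\|^2+\tau\|\xi\|_1,\qquad \tau>0. \tag{1.1}$$

Following Figueiredo et al. [2], write $\xi=x^+-x^-$ with $x=(x^+,x^-)\in\mathcal C=\mathbb R^{2n}_+$. Xiao et al. [3] expressed the optimality conditions as

$$F(x)=\min\{x,Bx+\Omega\}=0,\qquad B=[A,-A]^T[A,-A],\quad \Omega=\tau\mathbf 1-[A,-A]^Th. \tag{1.2}$$

**Remark 1.1.** *If $\|A\|\le1$, then $0\preceq B\preceq2I$, so $x-F(x)=((I-B)x-\Omega)_+$ is nonexpansive. Hence $F$ is monotone and $2$-Lipschitz.*

Many solvers for (1.2) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [4]. Xiao and Zhu [5] gave an early example. Liu and Feng [6] built a projection method on the Dai-Yuan (DY) parameter [7]. Recently, Ahmed et al. [1] introduced a modified DY method and reported that it needs fewer iterations than iterative soft thresholding (IST). They also stated that it converges irrespective of the line search. Their descent inequality does hold for any line search, but their convergence proof uses one particular test, due to Li and Li [8].

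That test is the case $\omega(u)=\delta u$ of

$$-F(x+\vartheta d)^Td\ \ge\ \omega(\vartheta\|d\|)\,\|F(x+\vartheta d)\|\,\|d\|. \tag{1.3}$$

We allow any nondecreasing $\omega$ on $(0,\infty)$ that is either positive or identically zero. The choice $\omega\equiv0$ checks only the sign of the left side.

Global convergence is known for broad classes of directions and tests [9–11]. Linear rates under an error bound are known when the factor $\|F(x+\vartheta d)\|$ in the Li-Li test is kept away from zero. In the estimate of [10, Section 4], the contraction factor becomes $1$ when this safeguard is removed. These results are upper bounds, and we know of no published lower bound for such methods on (1.2). For comparison, IST converges linearly on nondegenerate instances of (1.1) [12, 13].

The objectives of this work are the following:

- To prove matching lower and upper bounds for the method of [1] in terms of $\omega$. They hold on each instance satisfying Assumptions A and B below, for the parameters (3.1) and the nearby starting points of Theorem 3.5.
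- To show that in this setting the sign test prevents convergence to the solution, and that the DY term causes the loss of the linear rate.
- To exhibit the slowdown from the starting point $A^Th$ used in [1], on two families of examples.

Section 2 recalls the algorithm and explains the mechanism. Section 3 proves the bounds, Section 4 gives the examples, and Section 5 concludes.

## 2. Motivation and algorithm

Let $P_{\mathcal C}$ be the projection onto $\mathcal C$. Write $F_k=F(x_k)$ and $\psi_k=x_k+\vartheta_kd_k$, and put

$$\bar y_k=F(\psi_k)-F_k+\gamma\|F_{k+1}\|\frac{d_k}{\|d_k\|},\qquad \beta_k=\frac{\|F_{k+1}\|^2}{d_k^T\bar y_k},\qquad q_k=\frac{F_{k+1}^Td_k}{d_k^T\bar y_k}.$$

With $s_k=\vartheta_kd_k$, the direction of [1, (2.6)–(2.8)] is $d_0=-F_0$ and

$$d_{k+1}=\begin{cases}-F_{k+1}+\beta_kd_k,&q_k\le0,\\ -(1+q_k)F_{k+1}+\big(1-(1+t)\vartheta_kq_k\big)\beta_kd_k,&q_k>0.\end{cases} \tag{2.1}$$

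**Lemma 2.1.** *If $F$ is monotone, $\gamma>1+t>1$ and $0<\vartheta_k\le1$, then $F_k^Td_k\le-\|F_k\|^2$ and $\|d_k+F_k\|\le\|F_k\|/\gamma$.*

*Proof.* The case $k=0$ is clear. Monotonicity gives $d_k^T\bar y_k\ge\gamma\|F_{k+1}\|\|d_k\|$, so $\|\beta_kd_k\|\le\|F_{k+1}\|/\gamma$ and $|q_k|\le1/\gamma$. Write $\beta_kd_k=q_kF_{k+1}+d^\perp$ with $d^\perp\perp F_{k+1}$. If $q_k\le0$, both claims follow. Otherwise $\zeta=(1+t)\vartheta_kq_k\in(0,1)$, and they follow from $d_{k+1}+F_{k+1}=-\zeta q_kF_{k+1}+(1-\zeta)d^\perp$. □

**Algorithm 1** (the method of [1], with test (1.3) and zero tolerance).

**Input:** $x_0\in\mathcal C$, $\beta\in(0,1)$, $\phi\in(0,2)$, $\gamma$, $t$, $\omega$. For $k=0,1,\dots$:

1. Stop if $F_k=0$. Otherwise compute $d_k$ by (2.1).
2. Let $\vartheta_k$ be the first of $1,\beta,\beta^2,\dots$ that satisfies (1.3) at $(x_k,d_k)$.
3. Stop if $F(\psi_k)=0$. Otherwise set
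$$x_{k+1}=P_{\mathcal C}[x_k-\phi\Phi_kF(\psi_k)],\qquad \Phi_k=\frac{F(\psi_k)^T(x_k-\psi_k)}{\|F(\psi_k)\|^2}.$$

For a zero $x^*\in\mathcal C$, nonexpansiveness of $P_{\mathcal C}$ gives the standard inequality

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\phi(2-\phi)\Phi_k^2\|F(\psi_k)\|^2-2\phi\Phi_kF(\psi_k)^T(\psi_k-x^*). \tag{2.2}$$

Both subtracted terms are nonnegative.

The idea behind the lower bound is as follows. When the line search is nearly exact, $\Phi_k$ is nearly zero and the iterate hardly moves. The DY term does not vanish in this situation. Instead $d_k$ approaches $-rF_k$, where

$$r=\frac{\gamma+2}{\gamma+1}>1 .$$

Near a nondegenerate solution, $F_i(x)=x_i$ on every coordinate that should be zero. A trial step with $\vartheta r>1$ overshoots these coordinates, so the projection step increases them. This drives the line search towards exactness, and only the right side of (1.3) ends the stall. We show that such stalls recur forever. Long runs of tiny steps in conjugate gradient methods were analysed by Powell [14]. In his analysis the direction becomes nearly orthogonal to the gradient, whereas here it becomes nearly parallel to $-F_k$.

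## 3. Convergence results

Throughout, we take

$$\beta=0.9,\quad\phi=1.8,\quad t=0.1,\qquad\text{and either }\gamma=5.5\text{ or }\gamma\ge25. \tag{3.1}$$

With $\gamma=5.5$ these are the values used in [1]. The range $\gamma\ge25$ covers arbitrarily small DY terms.

**Assumption A.** $\|A\|\le1$, and (1.1) has a minimizer $\xi^*\ne0$, with support $S$, such that $H=A_S^TA_S$ is positive definite and $|A_j^T(h-A\xi^*)|<\tau$ for $j\notin S$.

**Assumption B.** $\|A_S^TA\|\le\eta_0$ and $\omega(0+)<\eta_0$, where $\eta_0$ is the constant in Theorem 3.5.

Suppose that $AA^T=I$ and that $\sqrt{n/m}\,A$ has a restricted isometry constant of order $|S|$ below $1$. Then $\|A_S^TA\|\le\sqrt{2m/n}$, so the condition on $A$ holds whenever the sampling ratio $m/n$ is small enough.

### 3.1. A reduced problem

After changing the signs of some columns, we may assume $\xi^*_S>0$. Let $x^*=(\xi^*,0)$, and let $Z$ be its set of zero coordinates. By Assumption A, $Bx^*+\Omega$ vanishes on $S$ and is positive on $Z$. Thus, near $x^*$,

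$$F_S(x)=H(x_S-x_S^*)+B_{SZ}x_Z,\qquad F_Z(x)=x_Z.$$

If $x_{0,Z}\ne0$, consider the points with $x_S=x_S^*+w$ and $x_Z=z\,x_{0,Z}/\|x_{0,Z}\|$, where $z\in\mathbb R$. Near $x^*$, Algorithm 1 preserves this form, and $P_{\mathcal C}$ replaces $z$ by $\max\{z,0\}$. We obtain the *reduced problem* on $\mathbb R^{|S|}\times\mathbb R_+$:

$$F(w,z)=M(w,z)=(Hw+zE,\ z),\qquad M=M_0+\Delta,\quad M_0(w,z)=(0,z).$$

Here $E=B_{SZ}x_{0,Z}/\|x_{0,Z}\|$ and $\|\Delta\|\le\sqrt2\|A_S^TA\|$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $H$. Then

$$(w,z)^TM(w,z)\ge\|A_Sw\|^2-\sqrt2\|A_Sw\||z|+z^2\ge\tfrac14\lambda_{\min}\|(w,z)\|^2. \tag{3.2}$$

By (2.2) and Lemma 2.1, all points formed in the reduced run, including rejected trial points, lie within $6\|x_0-x^*\|$ of $x^*$. For $x_0$ close to $x^*$, the reduced run is therefore the true run.

Below, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $\gamma$. Lemmas 3.1–3.4 concern a reduced run with $z_0>0$, under the condition

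$$\|\Delta\|\le\eta,\qquad \omega(2\|F_k\|)\le\eta\ \text{ at the iterations considered}, \tag{3.3}$$

where $\eta$ is sufficiently small in terms of $\gamma$.

Set $\bar\vartheta=0.9$ if $\gamma=5.5$, and $\bar\vartheta=1$ if $\gamma\ge25$. Then $r\le15/13$ and

$$p:=\bar\vartheta r\in(1,27/26],$$

with $p=27/26$ when $\gamma=5.5$. A step is *long* if $\vartheta_k\ge\bar\vartheta$, and *short* otherwise.

Drop the index $k$ and mark the next iteration by $+$. Write

$$F=(g,z),\quad R=\|F\|,\quad e=-d=(a,b),\quad L=\frac er-F,\quad \ell=\frac{\|L\|}R,\quad \mu=1-p\,\frac{F^TMF}{R^2}.$$

Lemma 2.1 gives $\ell\le0.3$. By (2.1) and induction, $b\ge z\ge0$, and $b>z$ for $k\ge1$. A state with $F\neq0$ is called **trapped** if

$$\mu>0\quad\text{and}\quad\ell\le0.4\mu.$$

### 3.2. One step from a trapped state

When studying one step, we divide all vectors by $R$. This affects only the argument of $\omega$. Put $s=\|g\|$, so that $s^2+z^2=1$, and put $v=\vartheta b-z$. The trial residual is $f=F-\vartheta Me=(g+O(\eta),-v)$, and

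$$\Phi=\frac{\vartheta e^Tf}{\|f\|^2},\qquad z_+=\max\{z+\phi\Phi v,0\},\qquad\|g_+-g\|\le\eta\phi\Phi\|f\|\le3\eta. \tag{3.4}$$

Assume that the state is trapped. Since $\mu=ps^2-(p-1)+O(\eta)$, we have $s\ge c$ and $\|f\|\asymp1$. Define

$$\tilde\mu=\frac{e^T(F-\bar\vartheta Me)}r=\mu+L^T\big(F-p(M+M^T)F\big)-pL^TML.$$

From $\|F-2pM_0F\|\le14/13$, $L^TML\ge0$ and $\ell\le\min\{0.3,0.4\mu\}$, we get

$$0.4\mu\le\tilde\mu\le1.44\mu. \tag{3.5}$$

For $\vartheta\ge\bar\vartheta$ we have $e^Tf\le r\tilde\mu$, with equality at $\bar\vartheta$. In terms of the unscaled $R$, the test (1.3) therefore gives

$$\text{long step}\ \Rightarrow\ \mu\ge c\,\omega(R/2),\qquad \text{short step}\ \Rightarrow\ \mu\le C\omega(2R). \tag{3.6}$$

Let $\alpha_1=\angle(e,F)$, $\alpha_2=\angle(F,F_+)$ and $\chi=\angle(e,F_+)\le\alpha_1+\alpha_2$. We have $\alpha_1\le\arcsin\min\{\ell,2/11\}$. If $\chi\le\pi/2$, the first case of (2.1) applies, and

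$$e_+=F_++\frac{R_+}{\gamma+D}\frac e{\|e\|},\qquad D=\frac{\vartheta e^TMe}{\|e\|R_+}=\frac{\cos\alpha_1-e^Tf/\|e\|}{R_+}\ge0.$$

Subtracting $rF_+$ and taking norms yields

$$(\gamma+2)^2\ell_+^2=\frac{(1-D)^2}{(\gamma+D)^2}+\frac{\gamma+1}{\gamma+D}\,4\sin^2\frac\chi2\ \le\ Q^2,\qquad Q:=\sqrt{0.034(1-D)^2+1.19\chi^2}. \tag{3.7}$$

Since $\gamma+2\ge7.5$, the next state is trapped whenever $\chi\le\pi/2$ and $Q<3\mu_+$. For a long step, the numerator in the last expression for $D$ lies in $[0,1]$, and $\|e\|\ge r(1-\ell)$. Hence

$$|1-D|\le\frac{\alpha_1^2}2+\frac{1.44\mu}{1-\ell}+\Big|1-\frac1{R_+}\Big|. \tag{3.8}$$

**Lemma 3.1.** *A long step from a trapped state leads to a trapped state, with $z_+\ge z$, $\Phi\le C\mu$ and $\mu_+\ge\mu/7$. If $\vartheta=\bar\vartheta$, then also*

$$\mu_+\le(1-cv^2+C\eta)\mu. \tag{3.9}$$

*Proof.* The bound on $\Phi$ follows from (3.5).

We next show $v\ge0$, which gives $z_+\ge z$. This is clear if $\vartheta=1$. Otherwise $\gamma=5.5$, $\vartheta=0.9$ and $v=z/26+pL_z$, where $L_z$ is the last entry of $L$. Suppose $v<0$. Then $0.4\mu\ge z/27$. Since $z^2=26(1-\mu)/27+O(\eta)$, this forces $\mu>0.086$ and $s^2>0.119$. Using $\mu\le s^2+O(\eta)$ and $b<10z/9$, we obtain

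$$a^Tg\ge rs^2(1-0.4s)-O(\eta)>0.118,\qquad b(b-z)\le\tfrac{10}{81}z^2<0.109.$$

The unit step then has $e^Tf=a^Tg-b(b-z)+O(\eta)>0.008$ and would have been accepted. This is a contradiction.

**Case 1.** $\mu\le1/26$. Here $s^2\le2/27+O(\eta)$ and $z>0.96$. We have $\vartheta=\bar\vartheta$, because for $\gamma=5.5$ the unit step gives $e^Tf\le r\tilde\mu-0.1z^2+O(\eta)<0$. Thus $\Phi=p\tilde\mu/\|f\|^2$ and

$$v=(p-1)z+pL_z\le(p-1+\mu)z=(ps^2+O(\eta))z.$$

By (3.4) and (3.5), $F_+=(g,(1+\sigma)z)+O(\eta\mu)$, where

$$cv\mu\le\sigma=\phi\Phi v/z\le1.8\cdot1.44\,p^2\mu\,(1+O(\eta))\le2.8\mu.$$

The function $F\mapsto F^T\Delta F/\|F\|^2$ is $O(\eta)$-Lipschitz near the unit sphere. Therefore

$$\mu-\mu_+=ps^2\Big(1-\frac1{1+z^2(2\sigma+\sigma^2)}\Big)+O(\eta\mu).$$

The main term lies between $c\sigma$ and $2ps^2\sigma$, and $ps^2\le1/13+O(\eta)$. This proves (3.9) and $\mu_+\ge0.56\mu$.

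Next, $\alpha_1\le0.41\mu$ and $\alpha_2\le\arcsin(sz\sigma)+O(\eta\mu)\le0.74\mu$. Also $|1-1/R_+|\le\sigma+O(\eta\mu)$, so (3.8) gives $|1-D|\le4.3\mu$. Hence $\chi\le1.15\mu$ and $Q\le1.49\mu<3\mu_+$.

**Case 2.** $\mu>1/26$. We omit additive $O(\eta)$ terms, since the final inequalities have a fixed positive slack. We have $\mu\le s^2\le2\mu$. The bound on $\ell$ and Lemma 2.1 give

$$a^Tg\le s^2\min\Big\{\tfrac{15}{13}(1+0.4s),\ 1+\tfrac2{11s}\Big\}\le1.38s^2,$$

where the first bound is used for $s\le0.48$ and the second otherwise. Now

$$\Phi(s^2+v^2)=\vartheta a^Tg-(z+v)v,\qquad 0\le v\le2/11.$$

Thus $\Phi\le1.38$ and $z_+-z\le0.46$. The same identity, with $\phi<2$, gives

$$z_+^2-z^2=2\phi\Phi zv+\phi^2\Phi^2v^2\le2\phi\Phi(1.38-\Phi)s^2\le1.72s^2.$$

So $1\le R_+^2\le1+1.72s^2$ and $0\le D\le1$. With $s_+=s/R_+$, we have $\sin\alpha_2=(z_+-z)s_+$ and $\mu_+=ps_+^2-(p-1)$.

Suppose first that $s_+^2\ge1/5$. Then $\chi\le0.183+0.48s_+$, so

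$$Q^2\le0.034+1.19(0.183+0.48s_+)^2,\qquad\mu_+\ge(27s_+^2-1)/26>1/6.$$

After division by $s_+^2$, the upper bound for $Q$ decreases in $s_+$ and the lower bound for $\mu_+$ increases. At $s_+^2=1/5$ they give $Q<0.48$ and $3\mu_+>0.5$. Hence $Q<3\mu_+$.

Suppose next that $s_+^2<1/5$. Then $s^{-2}\ge s_+^{-2}-1.72$ gives $s^2<0.305$, $z>0.833$ and $R_+^2<1.525$. Thus

$$\mu_+=\frac{\mu-(p-1)(R_+^2-1)}{R_+^2}\ge0.56\mu.$$

From $z_+-z\le0.86s^2/z$ we get $\alpha_2\le0.94\mu$. Also $\alpha_1\le0.41\mu$ and $|1-1/R_+|\le1.72\mu$, so (3.8) gives $|1-D|\le3.4\mu$. Hence $\chi\le1.35\mu$ and $Q\le1.61\mu<3\mu_+$.

Finally, if $\vartheta=\bar\vartheta$ in Case 2, then $\Phi\ge c$ by (3.5). So $R_+^2\ge1+cv^2$, which gives (3.9). □

**Lemma 3.2.** *A short step from a trapped state leads to a trapped state, with $\mu_+\ge c$, $\Phi\asymp1$ and $R_+\asymp R$. If $\gamma=5.5$, then $\mu_+<1/26$.*

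*Proof.* By (3.6), $\mu$ and $\ell$ are $O(\eta)$. We again omit $O(\eta)$ terms. Then $e=rF$, $z^2=1/p$ and $s^2=(p-1)/p$. The trial $\vartheta=0.9\bar\vartheta$ has $f=(g,\nu z)$, where $\nu=1-0.9p\in[0.065,0.1]$. It is accepted because $e^Tf=0.1r$. Direct substitution gives

$$\Phi=\frac{0.09p^2}{p-1+\nu^2},\qquad z_+=\zeta z,\quad\zeta=\max\{1-1.8\Phi\nu,0\},\qquad R_+^2=s^2+\zeta^2z^2.$$

Moreover $\cos\chi\ge s^2$. With $X=R_+^{-2}-1$,

$$\mu_+=(p-1)X,\qquad D=0.9/R_+,\qquad\sin\chi=sz(1-\zeta)/R_+.$$

For $\gamma=5.5$, these formulas give

$$\zeta=0.7327\ldots,\quad R_+=0.7443\ldots,\quad\mu_+=0.0309\ldots,\quad|1-D|<0.21,\quad\chi<0.068.$$

Therefore $Q<0.084<3\mu_+$.

For $\gamma\ge25$, they give $\zeta<0.79$ and $R_+^2<2/3$. Hence $X>1/2$ and $0\le D-1\le X$. Since $X\ge z^2(1-\zeta)/R_+$, we have $\sin\chi\le sX/z\le X/\sqrt{26}$, so $\chi\le0.309X$. Thus $Q\le0.385X$. As $p-1=1/(\gamma+1)$, (3.7) gives $\ell_+\le0.385\mu_+$. □

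### 3.3. The iteration count

We return to unscaled vectors. For positive $\omega$, define

$$\Lambda(u)=\log\Big(2+\frac1{\omega(u)}\Big),\qquad I_\omega(\varepsilon)=\int_\varepsilon^1\Lambda(u)\,\frac{du}u .$$

The next lemma measures one stall.

**Lemma 3.3.** *Let $\omega$ be positive, and let iteration $k$ be a short step from a trapped state. Then there is a next short step $k'$, and*

$$c\,\Lambda(CR_k)\le k'-k\le C\Lambda(cR_k).$$

*Moreover, $R_i\asymp R_k$ for $k\le i\le k'$, $\sum_{k\le i<k'}\Phi_i\asymp1$, and $\|x_{k'}-x_k\|\le CR_k$.*

*Proof.* We claim that the long steps following iteration $k$ satisfy

$$\mu_i/7\le\mu_{i+1}\le(1-c)\mu_i. \tag{3.10}$$

By Lemma 3.1, it suffices to show that $\vartheta_i=\bar\vartheta$ and that $v_i=(\bar\vartheta b_i-z_i)/R_i\ge c$.

If $\gamma=5.5$, Lemma 3.2 and induction keep us in Case 1 of Lemma 3.1. There $\vartheta_i=\bar\vartheta$ and $v_i\ge(0.96-0.4p)/26>0.02$.

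If $\gamma\ge25$, every long step has $\vartheta_i=1$, and

$$v_{i+1}=\frac{b_i}{(\gamma+D_i)\|e_i\|}\ge c\,\frac{b_i}{R_i}.$$

Since $b_k\ge0.9R_k$, we get $b_{k+1}/R_{k+1}\ge v_{k+1}\ge c_1$. By (3.9), $\mu_{k+2}\le1-c_2$. Here $c_1,c_2>0$ depend only on $\gamma$. Whenever $\mu_i\le1-c_2$, we have $b_i^2\ge z_i^2\ge c_2R_i^2/2$. Induction now gives a uniform lower bound on $v_i$, together with (3.10).

By (3.10), the $\mu_i$ of these long steps have a bounded sum. Each such step has $\Phi_i\le C\mu_i$ and $1-C\eta\mu_i\le R_{i+1}/R_i\le1+C\mu_i$. With Lemma 3.2, this proves the last three assertions.

A long step $i$ requires $c\,\omega(cR_k)\le\mu_i\le C(1-c)^{i-k}$ by (3.6). This gives the upper bound on $k'-k$. The short step $k'$ requires $c\,7^{-(k'-k)}\le\mu_{k'}\le C\omega(CR_k)$. Together with $k'-k\ge1$, this gives the lower bound. □

**Lemma 3.4.** *If $\|g_0\|\le\eta z_0$ and $\|w_0\|\ge\sqrt\eta\,z_0$, then the run never stops, all states with $k\ge2$ are trapped, and $z_k=0<z_{k+1}$ for $k=1$ or $k=2$.*

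*Proof.* Scale so that $R_0=1$. Consider a state with $F=(0,1)+O(\eta)$ and $e=r'F+O(\eta)$, where $r'\in\{1,r\}$. A trial with $\vartheta r'\ge p$ has $e^Tf<0$ and is rejected. A trial with $\vartheta r'\in[0.9,0.94]$ has $f=(0,1-\vartheta r')+O(\eta)$ and is accepted. It moves $w$ by $O(\eta)$ and gives

$$z_+=\max\{1-1.8\vartheta r'+O(\eta),0\}=0.$$

Thus $z_1=0$ if the first unit step is rejected. If it is accepted, then $v=0$, so $z_1=z_0$ and $\|w_1-w_0\|\le\phi\|g_0\|$. In that case $F_1=F_0+O(\eta)$, $D=1+O(\eta)$ and $e_1=rF_1+O(\eta)$. Hence $\vartheta_1=0.9\bar\vartheta$ and $z_2=0$. All iterates and trial points so far have $w=w_0+O(\eta)\ne0$, so none is the solution.

A state with $z=0$ has $\mu=1-O(\eta)$ and $\ell\le0.3$, so it is trapped. Its unit step has $e^Tf\ge1-(2/11)^2-O(\eta)$ and $v=b>0$, so $z_+>0$. All later states are trapped by Lemmas 3.1 and 3.2, and their trial residuals are nonzero. □

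Let $N(\varepsilon)=\min\{k:\|F_k\|\le\varepsilon\}$.

**Theorem 3.5.** *Let the parameters satisfy (3.1), and let $0<\kappa<1/2$. There is $\eta_0=\eta_0(\gamma,\kappa)>0$ with the following property. Suppose Assumptions A and B hold, and let $x_0\in\mathcal C\setminus\{x^*\}$ be any point sufficiently close to $x^*$ with*

$$\kappa\le\|x_{0,Z}\|/\|x_0-x^*\|\le1-\kappa .$$

1. *If $\omega\equiv0$, then $\inf_k\|F_k\|>0$.*
2. *If $\omega$ is positive, then for all small $\varepsilon$,*
$$\frac c{\lambda_{\max}}I_\omega(K\varepsilon)-K\ \le\ N(\varepsilon)\ \le\ \frac C{\lambda_{\min}}I_\omega(\varepsilon/K)+K. \tag{3.11}$$

*Here $c$ and $C$ depend only on $\gamma$, while $K$ may depend on the instance, on $\omega$ and on $x_0$.*

*Proof.* Fix a sufficiently small $\eta\le\kappa^2$, and put $\eta_0=\kappa\eta/\sqrt2$. Then $\|\Delta\|\le\kappa\eta$, so $\|g_0\|\le\eta z_0$. Also $\|w_0\|\ge\kappa\|x_0-x^*\|\ge\sqrt\eta\,z_0$. Since $R_k\le2\|x_0-x^*\|$, condition (3.3) holds at all iterations when $x_0$ is close to $x^*$. Thus Lemma 3.4 applies.

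If $\omega\equiv0$, then (3.6) excludes short steps from trapped states. Hence $z_k$ is eventually positive and nondecreasing. As $R_k\ge z_k$, this proves (1).

Let $\omega$ be positive. If no short step followed a trapped state, then $z_k$ would again be bounded away from zero for large $k$, and so would $\vartheta_k\|d_k\|$. By (1.3),

$$\Phi_k\|F(\psi_k)\|\ge\vartheta_k\|d_k\|\,\omega(\vartheta_k\|d_k\|)$$

would be bounded away from zero, contradicting (2.2). By Lemma 3.3, there are therefore infinitely many short steps $k_1<k_2<\cdots$ from trapped states. Put

$$n_j=k_{j+1}-k_j,\qquad\rho_j=\|Hw_{k_j}\|,\qquad V_j=\|x_{k_j}-x^*\|.$$

In a trapped state $\|g\|\ge cR$ and $\|zE\|\le\eta R$, so $\|Hw\|\asymp R$. Lemma 3.3 gives $\rho_{j+1}\ge(1-C\lambda_{\max})\rho_j$, where $\lambda_{\max}\le\eta$. Since $\Lambda$ is nonincreasing,

$$n_j\ge\frac c{\lambda_{\max}}\int_{\rho_{j+1}}^{\rho_j}\Lambda(Cu)\,\frac{du}u. \tag{3.12}$$

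This is trivially true if $\rho_{j+1}>\rho_j$.

At a short step, $\Phi\ge c$ and $\|F(\psi)\|\ge c\|x-\psi\|$. By (2.2) and (3.2), the squared distance to $x^*$ drops by at least $c(\|x-\psi\|^2+\lambda_{\min}\|\psi-x^*\|^2)$. Hence $V_{j+1}\le(1-c\lambda_{\min})V_j$. Also $R_{k_j}\ge\lambda_{\min}V_j/4$ by (3.2). Lemma 3.3 then gives

$$n_j\le\frac C{\lambda_{\min}}\int_{V_{j+1}}^{V_j}\Lambda(c\lambda_{\min}u)\,\frac{du}u. \tag{3.13}$$

For small $\varepsilon$, choose $J$ with $k_J<N(\varepsilon)\le k_{J+1}$. By Lemma 3.3, all residuals from $k_J$ to $k_{J+1}$ are $\asymp\varepsilon$. Thus $\rho_J\le C\varepsilon$ and $V_{J+1}\ge c\varepsilon$. Summing (3.12) over $j<J$ and (3.13) over $j\le J$ proves (3.11). □

**Corollary 3.6.** *In the setting of Theorem 3.5:*

1. *The test $\omega(u)=\delta u$ of [1] gives $N(\varepsilon)=\Theta(\log^2(1/\varepsilon))$ and $\|x_k-x^*\|=\exp(-\Theta(\sqrt k))$.*
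2. *For each $\alpha>0$, the test $\omega(u)=\exp(-u^{-\alpha})$ gives $N(\varepsilon)=\Theta(\varepsilon^{-\alpha})$.*
3. *The iterates converge R-linearly to $x^*$ if and only if $\omega(0+)>0$.*

*The constants in $\Theta$ may depend on the run.*

*Proof.* Evaluate $I_\omega$, noting that $I_\omega(\varepsilon)/\log(1/\varepsilon)\to\Lambda(0+)$. The distance $\|x_k-x^*\|$ is nonincreasing and lies between $R_k/2$ and $4R_k/\lambda_{\min}$. □

**Remark 3.7.** *The DY term causes the slowdown.* Take $d_k=-F_k$ in the same setting, with any positive $\omega$. A unit step leaves $z$ unchanged, so by (2.2) some unit step is eventually rejected, unless the run stops at $x^*$. With $R=1$, rejection implies $s^2-\eta s<\eta(s+\eta)$, so $s=O(\eta)$. The step $0.9$ then gives $z_+=0$, as in Lemma 3.4. From then on $z=0$, all unit steps are accepted, and $\Phi=1+O(\eta)$. Therefore

$$\|w_+\|=\|(I-\phi\Phi H(I-H))w\|\le(1-\lambda_{\min})\|w\|.$$

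This linear rate does not depend on $\omega$.

**Remark 3.8.** The algorithm of [1] may also stop when $\|F(\psi_k)\|\le\varepsilon$. In trapped states $\|F(\psi_k)\|\asymp\|F_k\|$, so this affects only $K$ in (3.11).

## 4. Signal recovery examples

We now use $\gamma=5.5$ and the starting signal $A^Th$ of [1], split into its positive and negative parts. IST is run with unit step from the same signal.

### 4.1. Recovering a single spike

**Theorem 4.1.** *There is an absolute constant $\varrho_0>0$ with the following property. Let $AA^T=I$, $\|A_1\|^2=\varrho\le\varrho_0$, $h=A_1$ and $0<\tau\le\varrho/2$. Suppose $|A_j^TA_1|\le\tau/3$ for $j\ne1$. For $\omega(u)=\delta u$ with $0<\delta<1$, Algorithm 1 satisfies*

$$c\varrho^{-1}\log^2(1/\varepsilon)\le N(\varepsilon)\le C\varrho^{-1}\log^2(1/\varepsilon)$$

*for all small $\varepsilon$. For $\omega\equiv0$, it satisfies $\inf_k\|F_k\|>0$. IST has error at most $(1-\varrho)^k$ for $k\ge1$.*

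For example, take $m$ distinct random rows of a normalized $n\times n$ Hadamard matrix, so that $\varrho=m/n$. By Hoeffding's inequality for sampling without replacement [15], the bounds on $|A_j^TA_1|$ fail with probability at most $2n\exp(-m\tau^2/(18\varrho^2))$.

*Proof.* Assumption A holds with $S=\{1\}$, $\xi_1^*=1-\tau/\varrho$ and $H=\varrho$. In the reduced problem,

$$\|\Delta\|\le\sqrt{2\varrho},\quad z_0^2=\varrho-\varrho^2,\quad g_0=\tau,\quad w_0=\varrho-\xi_1^*,\quad\|x_0-x^*\|\le1.$$

Residuals are $O(\sqrt\varrho)$ before the first trapped state, and $R\le C\varrho|w|\le C\varrho$ in trapped states. For small $\varrho$, the hypotheses of Lemma 3.4 hold, and (3.3) holds by induction. The proof of Theorem 3.5 thus applies to the reduced run. It remains to show that this is the true run.

At a reduced point, $AA^T=I$ gives

$$A\xi-h=\theta A_1,\qquad\theta=\xi_1-1+(1-\varrho)z/z_0,\qquad g=\tau+\varrho\theta .$$

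The first two trial points have $(\xi_1,z)=(\varrho-\tau,0)$ and $(\varrho-0.9\tau,0.1z_0)$. At both of them $g<0$. The first is rejected because $e^Tf=\tau g<0$. The second is accepted. It increases $\xi_1$ by $O(\varrho)$ and gives $z_1=0$ and $g_1<0$.

In trapped states $|g|\ge cR$, while $g$ changes by $O(\eta R)$ at the trial points and at the next iterate. So $g$ stays negative. Also $a<0$, since $|a/r-g|\le\ell R<|g|$. Hence $\xi_1$ does not decrease from an iterate to its trial points or to the next iterate.

At every iterate and trial point we therefore have

$$\xi_1\ge\max\{g,0\},\qquad g\le\tau,\qquad|z|\le z_0,\qquad|\theta|\le2.$$

It follows that the first entry of (1.2) is $g$, and that entry $n+1$ is $\min\{0,2\tau-g\}=0$. For every other index, $x_i\le\tau/3\le\tau-|\theta|\tau/3\le(Bx+\Omega)_i$. Thus the two runs coincide.

The first IST step gives $(\varrho-\tau,0,\dots,0)$. Later steps keep the other entries zero and multiply the error in $\xi_1$ by $1-\varrho$. The error at step $k$ is $\xi_1^*(1-\varrho)^k$. □

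### 4.2. A slowdown at fixed accuracy

The next example is explicit, and it shows that the slowdown also occurs far from the solution.

**Theorem 4.2.** *Let $A=(5,3)/\sqrt{34}$, $h=\sqrt{34}$ and $\omega(0+)=0$, and let $\tau$ be sufficiently small. The start is $(5,3)$ and the minimizer is $(34(5-\tau)/25,\,0)$. Let $T$ be the first iteration of Algorithm 1 at which $\xi_2<1$. If $\omega$ is positive, then*

$$c\tau^{-1}\Lambda(C\tau)\le T\le C\tau^{-1}\Lambda(c\tau).$$

*In particular, the published test gives $T=\Theta(\tau^{-1}\log(1/\tau))$ as $\tau\to0$. If $\omega\equiv0$, then $T=\infty$. IST reaches $\xi_2<1$ within $7/\tau$ iterations.*

*Proof.* Use the orthonormal basis $(-3,5)/\sqrt{34}$, $(5,3)/\sqrt{34}$. Let $w$ be the first coordinate of $\xi-(5,3)$, and put $z=A\xi-h+8\tau/\sqrt{34}$. In this basis, the first two entries of $Bx+\Omega$ form the vector $(g,z)$, with the constant $g=2\tau/\sqrt{34}$.

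If $|z|\le\sqrt{26}\,g$, this vector has norm below $2\tau$. If also $x^-=0$ and $\xi_1,\xi_2\ge1/2$, then $F=(g,z,0,0)$. This is the reduced iteration with $\Delta=0$ and a constant added to $g$. The proofs of Lemmas 3.1–3.3 use only $F(x')-F(x)=M(x'-x)$ and the fact that the last entry of $F$ is $z$, so they apply. For $\gamma=5.5$, they also show that a positive $z$ stays positive without any projection.

Initially $z_0=4g$. The unit step is accepted and leaves $F$ unchanged, with $D=16/17$ and $\chi=0$. Hence $\mu_1=5/221<1/26$ and $Q<0.011<3\mu_1$, so state $1$ is trapped. The argument for (3.10) applies to the long steps that follow it. Since $\mu>0$ means $z<\sqrt{26}\,g$, the bound on $|z|$ persists at the iterates, and at the trial points by Lemma 2.1. All steps have length $O(\tau)$, and

$$\xi_2=3+\frac{5w+3(z-z_0)}{\sqrt{34}},\qquad w_+=w-\phi\Phi g.$$

As $w\le0$, we also have $\xi_1\ge5-O(\tau)$. So the formula for $F$ remains valid up to iteration $T$.

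If $\omega\equiv0$, there is no short step, and (3.10) gives $|w_k|=O(\tau)$ for all $k$. Thus $T=\infty$.

If $\omega$ is positive, the first short step occurs within $C\Lambda(c\tau)$ iterations, with $|w|=O(\tau)$. By Lemma 3.3, $w$ then decreases by an amount $\asymp\tau$ between consecutive short steps. Reaching $\xi_2<1$ takes $\asymp1/\tau$ such intervals. Each has length between $c\Lambda(C\tau)$ and $C\Lambda(c\tau)$.

Finally, each IST step sets $z=0$ and decreases $w$ by $g$. It therefore decreases $\xi_2$ by at least $5\tau/17$. □

## 5. Conclusions

On the instances and starting points of Theorem 3.5, the order of the iteration count of the modified DY method is determined by the acceptance test, through the integral $I_\omega$. The convergence theorem of [1] is not contradicted. However, it cannot be extended to all line searches, and it cannot be strengthened to a linear rate. Both limits already appear when a single spike is recovered with the published parameters and starting point.

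We have not computed $\eta_0$, so we make no claim about the particular sampling ratios tested in [1]. Parameters outside (3.1) and general distant starting points are also not covered.

## References

1. K. Ahmed, M. Y. Waziri, M. A. Saleh, A. Z. Almaymuni, A. S. Halilu, M. A. Mohamed, et al., Sparse signal recovery through a modified Dai-Yuan algorithm, *AIMS Math.*, **10** (2025), 19675–19692.
2. M. A. T. Figueiredo, R. D. Nowak, S. J. Wright, Gradient projection for sparse reconstruction: application to compressed sensing and other inverse problems, *IEEE J. Sel. Top. Signal Process.*, **1** (2007), 586–597.
3. Y. H. Xiao, Q. Y. Wang, Q. J. Hu, Non-smooth equations based method for $\ell_1$-norm problems with applications to compressed sensing, *Nonlinear Anal.*, **74** (2011), 3570–3577.
4. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods*, Springer, 1999, 355–369.
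5. Y. H. Xiao, H. Zhu, A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing, *J. Math. Anal. Appl.*, **405** (2013), 310–319.
6. J. K. Liu, Y. M. Feng, A derivative-free iterative method for nonlinear monotone equations with convex constraints, *Numer. Algorithms*, **82** (2019), 245–262.
7. Y. H. Dai, Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.*, **10** (1999), 177–182.
8. Q. N. Li, D. H. Li, A class of derivative-free methods for large-scale nonlinear monotone equations, *IMA J. Numer. Anal.*, **31** (2011), 1625–1635.
9. Y. Ou, L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, *Numer. Algorithms*, **93** (2023), 639–660.
10. J. Jin, H. Wang, K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924, 2024.
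11. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.
12. E. T. Hale, W. Yin, Y. Zhang, Fixed-point continuation for $\ell_1$-minimization: methodology and convergence, *SIAM J. Optim.*, **19** (2008), 1107–1130.
13. K. Bredies, D. A. Lorenz, Linear convergence of iterative soft-thresholding, *J. Fourier Anal. Appl.*, **14** (2008), 813–837.
14. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, **12** (1977), 241–254.
15. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.
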